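# The Limits of Efficient Pliable Index Coding When One Transmission Suffices

Claude

*Autonomous unpublished manuscript*

*Abstract*—In pliable index coding, a server broadcasts until each of $n$ clients can decode some message that she lacks. If no client lacks more than $r$ messages, then $r$ transmissions of an MDS code over a large field always suffice. We prove that, for every large fixed $r$, it is NP-hard to distinguish instances solved by one binary transmission from instances in which every scalar linear code, over every field, has length at least $r-O(r^{0.525})$. Hence, unless P = NP, the best polynomial-time approximation ratio for these codes is $(1-o(1))r$. The proof rests on a Kneser-type theorem for vectors in a space of bounded dimension. Under the same one-transmission promise, we also treat fixed fields and nonlinear codes. For unbounded $r$, the best length that polynomial time can guarantee under this promise is $\Theta(\log n)$, unless NP has quasi-polynomial-time algorithms.

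## I. INTRODUCTION

In index coding [1], [2], a server holds $m$ messages and broadcasts to $n$ clients, each of whom knows some messages and demands a particular other one. Pliable index coding, due to Brahma and Fragouli [3], relaxes the demand. A client is content with any message in her *request set*, the set of messages that she lacks.

This freedom allows very short codes. Song and Fragouli [4] find a binary code of length $O(\log^2 n)$ in deterministic polynomial time, and later algorithms give guarantees in terms of overlaps [5] and degrees [6]. When request sets have size at most $r$, an MDS code of length $r$ over a large field satisfies everyone [3]. Some instances need this length [7].

None of these guarantees refers to the optimum. How much better can an efficient algorithm do when a much shorter code exists? Deciding whether one transmission suffices is NP-hard [3], which excludes approximation ratios below 2. Song and Fragouli [4] give a hardness factor of $\Omega(\log\log n)$ over a fixed field, assuming $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$. They also show that larger fields can shorten the code. Their hardness argument enumerates the $q^K$ linear combinations of $K$ transmissions over $\mathbf F_q$, so it says nothing about an algorithm that may choose a large field.

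Our main result determines the approximation ratio of such algorithms asymptotically in $r$. **Unless P = NP, no polynomial-time algorithm can guarantee a scalar linear code shorter than $r-O(r^{0.525})$, even if it chooses the field and is promised that one transmission suffices** (Theorems 1 and 2). The MDS code, which ignores the structure of the instance, is thus an asymptotically optimal approximation algorithm.

Three further results hold under the same promise.

- Over any fixed finite field, it is NP-hard to achieve any constant scalar linear length, already for $r=9$ (Theorem 3).
- For $r\ge8$, it is NP-hard to achieve length below $\lfloor r/4\rfloor$ with any zero-error code, linear or not (Theorem 4).
- For unbounded $r$, the best polynomial-time guarantee is $\Theta(\log n)$, unless NP has quasi-polynomial-time algorithms (Theorem 5). This lower bound also covers all zero-error codes.

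The closest earlier hardness results concern hypergraph coloring. Dinur, Regev and Smyth [8] used Lovász's theorem on Kneser graphs [9] to show that coloring 2-colorable hypergraphs with constantly many colors is NP-hard, and [10] treats conflict-free colorings. Nakajima and Živný [11] prove a bound linear in $r$ for linearly ordered colorings, which give a special class of codes. A general coding matrix, however, can have unboundedly many different columns. Our main tool, Lemma 5, is an analogue of the theorems of Lovász and of Alon, Frankl and Lovász [12] in which the colors are vectors and only their dimension is bounded. For earlier topological bounds on vector representations of graphs, see [13].

## II. PROBLEM FORMULATION AND PRELIMINARIES

The server has messages $b_1,\dots,b_m$. Client $i$ has a nonempty request set $R_i\subseteq[m]$ and knows all messages outside it. A *linear code* of length $K$ over a field $\mathbf F$ assigns a column $\mathbf a_j\in\mathbf F^K$ to each message and broadcasts $\sum_j b_j\mathbf a_j$. It must let every client recover some message in her request set. Throughout, "linear" means scalar linear, $OPT$ is the least length over all finite fields, and logarithms are to base 2.

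### A. Cyclic families and the decoding criterion

A family of vectors, with repetitions allowed, is *cyclic* if each member lies in the span of the others. The empty family is cyclic.

**Lemma 1** ([4, Lemma 1]). *Client $i$ can decode no new message if and only if $(\mathbf a_j)_{j\in R_i}$ is cyclic.*

In particular, $OPT=1$ exactly when some $S\subseteq[m]$ meets every request set in exactly one element. The transmission $\sum_{j\in S}b_j$ then works over every field.

A *circuit* is a minimal linearly dependent family. We use three elementary facts.

1. A union of cyclic families is cyclic. If $\mathcal C$ is cyclic and $\mathcal C'$ is cyclic modulo the span of $\mathcal C$, then $\mathcal C\cup\mathcal C'$ is cyclic.
2. A circuit is cyclic, and its rank is one less than its size. A vector in the span of a family forms a circuit with some subfamily, possibly the empty one.
3. Call a family *uniform of order $\delta$* if its independent subfamilies are exactly those of size at most $\delta$. Any $\delta+1$ of its members form a circuit, so every subfamily of size greater than $\delta$ is cyclic.

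When vectors are assigned to sets, we apply these terms to families of sets through their vectors. The parts of a partition are always nonempty.

### B. Label cover

A label cover instance is a bipartite multigraph with sides $U,W$ and a fully supported probability distribution on its edges. Each vertex $v$ has a nonempty label set $\Sigma_v$, and each edge $e=(u,w)$ has a map $\pi_e:\Sigma_u\to\Sigma_w$. The *value* is the maximum, over labelings $\sigma$, of the probability that a random edge satisfies $\pi_e(\sigma(u))=\sigma(w)$.

The instance is *$\varepsilon$-smooth* if, for every $u\in U$ and all distinct $a,a'\in\Sigma_u$, a random edge at $u$ has $\pi_e(a)=\pi_e(a')$ with probability at most $\varepsilon$.

**Lemma 2** (Khot [14]). *For every $\varepsilon>0$, it is NP-hard to distinguish value 1 from value at most $\varepsilon$ on $\varepsilon$-smooth instances whose label sets have size bounded in terms of $\varepsilon$.*

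We use small value and smoothness only through the following consequence.

**Lemma 3.** *Consider an $\varepsilon$-smooth instance of value at most $\varepsilon$. Give each vertex disjoint sets $A_v,D_v\subseteq\Sigma_v$ with $|A_v\cup D_v|\le L$, where $2L^2\varepsilon<1$. Then some edge $e=(u,w)$ satisfies*
$$\big(A_w\cup\pi_e(D_u)\big)\cap\big(D_w\cup\pi_e(A_u)\big)=\emptyset. \tag{1}$$

*Proof.* Label each vertex by a uniformly random element of $A_v\cup D_v$, or arbitrarily if this set is empty. If $\pi_e(A_u\cup D_u)$ meets $A_w\cup D_w$, then $e$ is satisfied with probability at least $1/L^2$. Such edges therefore have total probability at most $L^2\varepsilon$. By smoothness, the edges for which $\pi_e(A_u)$ meets $\pi_e(D_u)$ also have probability at most $L^2\varepsilon$. Any remaining edge satisfies (1). $\square$

## III. HARDNESS OVER EVERY FIELD

We first describe the reduction. We then prove the partition lemmas that produce an unsatisfied client, and finally derive the approximation ratio.

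### A. Reduction description

Fix $r$ and a label cover instance. The construction combines the long code with the complementary-set test of Lund and Yannakakis [15].

- **Messages.** There is a message $(v,X)$ for every vertex $v$ and every nonempty $X\subseteq\Sigma_v$.
- **Clients.** Choose an edge $e=(u,w)$, a set $Z\subseteq\Sigma_w$, a partition $\mathcal Z$ of $Z$, and a partition $\mathcal X$ of $\Sigma_u\setminus\pi_e^{-1}(Z)$, with $|\mathcal X|+|\mathcal Z|\le r$. Each such choice gives a client with request set
$$\{(u,X):X\in\mathcal X\}\cup\{(w,X):X\in\mathcal Z\}. \tag{2}$$

For label sets of bounded size, the construction takes polynomial time.

Suppose that a labeling $\sigma$ satisfies every edge, and let $S=\{(v,X):\sigma(v)\in X\}$. If $\sigma(w)\in Z$, then (2) contains one member of $S$ from $\mathcal Z$ and none from $\mathcal X$. Otherwise it contains one from $\mathcal X$ and none from $\mathcal Z$. Thus **value 1 implies $OPT=1$**.

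When the value is small, we must show that every choice of short columns makes some request set cyclic.

### B. Cyclic partitions

We need one topological fact. It is a special case of the $\mathbb Z_p$-Tucker lemma [16], [17], and follows from Dold's theorem [18].

**Lemma 4.** *Let $p$ be prime and $Y$ a finite set. Consider all tuples $(Y_i)_{i\in\mathbb Z_p}$ of pairwise disjoint subsets of $Y$, not all empty, ordered by coordinatewise inclusion. Give each tuple a sign in $\mathbb Z_p$ and a level in $[H]$. Suppose that cyclically shifting a tuple shifts its sign by the same amount and preserves its level, and that comparable tuples of equal level have equal sign. Then $H\ge|Y|$.*

Let $p_k$ be the least prime greater than $k$. The next lemma finds a cyclic partition of all but a bounded part of any set. The way we apply Lemma 4 follows the proofs of Kneser-type theorems by Matoušek [19] and Ziegler [16]. In place of colors we use sets of subspaces that can change only boundedly often along a chain.

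**Lemma 5.** *For every $k\ge0$ there is an integer $s_k$ with the following property. Let $Y$ be finite, and let $f$ map its nonempty subsets into a $k$-dimensional space over any field. Then there is a cyclic family of at most $p_k$ pairwise disjoint nonempty subsets of $Y$ that covers all but at most $s_k$ elements.*

*Proof.* Write $p=p_k$ and set
$$Q_k=2^p,\qquad Q_{\delta-1}=Q_\delta^2\quad(1\le\delta\le k),\qquad \Lambda=(k+1)Q_0,\qquad s_k=p(\Lambda+1).$$
If $|Y|\le s_k$, take the empty family. Otherwise let $\theta=\lfloor |Y|/p\rfloor-\Lambda\ge1$, so that
$$p\Lambda\le|Y|-p\theta\le s_k. \tag{3}$$

*Step 1: essential subspaces.* For $X\subseteq Y$ with $|X|\ge\theta$, let
$$P(X)=\{f(X'):X'\subseteq X,\ |X'|=\theta\}.$$
Let $\delta(X)$ be the least $\delta\in\{0,\dots,k\}$ such that $P(X)$ can be covered by at most $Q_\delta$ subspaces of dimension at most $\delta$. A subspace $V$ of dimension $\delta=\delta(X)$ is *essential* for $X$ if $P(X)\cap V$ cannot be covered by $Q_\delta$ or fewer proper subspaces of $V$. Let $\mathcal V(X)$ be the set of essential subspaces.

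Fix a cover as in the definition of $\delta(X)$. Every essential $V$ belongs to this cover, since otherwise the members of the cover would meet $V$ in proper subspaces that cover $P(X)\cap V$.

Moreover, some member of the cover is essential. For $\delta=0$, this holds because $P(X)$ is nonempty and $\{0\}$ has no proper subspace. For $\delta>0$, if no member were essential, we could replace each $\delta$-dimensional member by at most $Q_\delta$ smaller subspaces. This would cover $P(X)$ by at most $Q_\delta^2=Q_{\delta-1}$ subspaces of dimension at most $\delta-1$, contrary to the choice of $\delta$.

Hence $1\le|\mathcal V(X)|\le Q_0$. Define
$$\lambda(X)=\delta(X)Q_0+|\mathcal V(X)|\in[\Lambda].$$
For $|X|<\theta$, put $\mathcal V(X)=\emptyset$ and $\lambda(X)=0$. Enlarging $X$ cannot decrease $\delta(X)$, and while $\delta(X)$ stays the same, essential subspaces remain essential. Therefore
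$$X\subseteq X'\ \Longrightarrow\ \lambda(X)\le\lambda(X'),\ \text{ with equality only if }\mathcal V(X)=\mathcal V(X'). \tag{4}$$

*Step 2: equalizing the subspaces.* We claim that there are disjoint sets $(Y_i)_{i\in\mathbb Z_p}$ for which all the $\mathcal V(Y_i)$ are equal and nonempty. Suppose not.

Fix an order on $Y$. Since $p$ is prime, cyclic shifts act freely on nonconstant $p$-tuples of values of $\mathcal V$. We can therefore fix a map $\chi$ from these tuples to $\mathbb Z_p$ that commutes with shifts. Label the tuples of Lemma 4 as follows.

- If all $|Y_i|<\theta$, the level is $\sum_i|Y_i|$. The sign is the index of the set containing the first element of $\bigcup_iY_i$.
- Otherwise, the level is $p(\theta-1)+\sum_i\lambda(Y_i)$. The tuple $(\mathcal V(Y_i))_i$ is nonconstant by our supposition, and the sign is its image under $\chi$.

This labeling respects shifts, and the two cases use disjoint ranges of levels. Comparable tuples of equal level are identical in the first case. In the second case they have the same $(\mathcal V(Y_i))_i$, by (4). So they have equal signs. Lemma 4 gives $|Y|\le p(\theta-1)+p\Lambda$, contradicting (3).

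*Step 3: choosing the sets.* Let $V$ be essential for every $Y_i$, and let $\delta=\dim V$. For each $i$ in turn, choose $X_i\subseteq Y_i$ of size $\theta$ such that $f(X_i)$ lies in $V$ but in no proper subspace of $V$ spanned by a subfamily of the vectors already chosen. There are at most $2^p\le Q_\delta$ subspaces to avoid, so this is possible.

The resulting family is uniform of order $\delta\le k<p$, and hence cyclic. By (3), it misses at most $s_k$ elements. $\square$

A client requires an exact partition, and we have no control over the elements that Lemma 5 leaves uncovered. We handle them by reserving sets in advance, in the spirit of the absorbing method [20].

Fix $K\ge1$. A set is *$s$-small* if it is nonempty and has at most $s$ elements. Given an assignment of vectors, an *$s$-kit for $Y$* is a family of at most $K$ pairwise disjoint $s$-small subsets of $Y$ whose vectors span the vectors of all $s$-small subsets of $Y$. Kits are *disjoint* if their unions are disjoint, so an empty kit may be repeated. A kit remains a kit when we pass to a quotient space, or to a subset of $Y$ containing all its members.

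Put
$$\ell=\lceil\sqrt K\rceil,\qquad \gamma(K)=\max_{0\le k\le K}(p_k-k).$$

**Lemma 6.** *There are integers $s,M$, depending only on $K$, with the following property. Let $f$ map the nonempty subsets of a finite set $Y$ into a space of dimension $k\le K$. If there are $M$ disjoint $s$-kits for $Y$, then $Y$ has a cyclic partition into at most $k+\gamma(K)+4\ell+1$ parts.*

*Proof.* Let $s=\max_{k\le K}s_k$.

*Step 1: removing long circuits.* Call a family $\mathcal C$ of pairwise disjoint $Ks$-small subsets of $Y$ *efficient* if it is cyclic and $|\mathcal C|\le(1+1/\ell)\operatorname{rank}(\mathcal C)$. The empty family is efficient. Choose an inclusion-maximal efficient family $\mathcal C$, and let $\rho$ be its rank. Then $|\mathcal C|\le\rho+\ell\le2K$.

From now on, work modulo the span of $\mathcal C$, in dimension $k-\rho$. We have:

$(*)$ Every circuit of pairwise disjoint $Ks$-small subsets of $Y\setminus\bigcup\mathcal C$ has at most $\ell$ members.

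Indeed, adding a circuit of size $c\ge\ell+1$ to $\mathcal C$ would keep it cyclic and raise its rank by $c-1$. Since $c\le(1+1/\ell)(c-1)$, the larger family would be efficient.

*Step 2: reserving kits.* Discard the at most $2K^2s$ kits that meet $\bigcup\mathcal C$. At least a $1/(K+1)$ fraction of the others have the same number $h$ of members. Write the $t$-th of these as $B_{t,1},\dots,B_{t,h}$, and put $B_{t,I}=\bigcup_{i\in I}B_{t,i}$ for $I\subseteq[h]$.

Color each set $T$ of at most $K+1$ kit indices by the collection of nonempty $I$ for which $(f(B_{t,I}))_{t\in T}$ is dependent. There are at most $2^{2^K}$ colors. If $M$ is large enough in terms of $K$, Ramsey's theorem gives $K+1$ kits among which the color of $T$ depends only on $|T|$.

For each nonempty $I$, the vectors $f(B_{t,I})$ from these kits form a dependent uniform family. By $(*)$, its order is less than $\ell$. Consequently,

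$(**)$ any $\ell$ or more of these sets $B_{t,I}$, with the same nonempty $I$, form a cyclic family.

Reserve $\ell+1\le K+1$ of these kits and number them $0,\dots,\ell$.

*Step 3: covering $Y$.* Remove $\bigcup\mathcal C$ and the reserved kits from $Y$, and apply Lemma 5 to what remains. We obtain a cyclic family of at most $k-\rho+\gamma(K)$ sets and a remainder $X_0$ with $|X_0|\le s$.

If $X_0$ is empty, put $I=\emptyset$. Otherwise, kit 0 spans $f(X_0)$, so there is $I\subseteq[h]$ such that
$$\{X_0\}\cup\{B_{0,i}:i\in I\}$$
is a circuit. Add this circuit to the partition. By $(*)$, it has at most $\ell$ members.

The elements still uncovered are partitioned by the two families
$$\{B_{t,I}:1\le t\le\ell\}\qquad\text{and}\qquad\{B_{t,[h]\setminus I}:0\le t\le\ell\},$$
where we omit the first if $I=\emptyset$ and the second if $I=[h]$. Both are cyclic by $(**)$.

Every family added in this step is cyclic modulo the span of $\mathcal C$. Together with $\mathcal C$, they form a partition of $Y$ that is cyclic in the original space. Its size is at most
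$$(\rho+\ell)+(k-\rho+\gamma(K))+\ell+\ell+(\ell+1)=k+\gamma(K)+4\ell+1.\qquad\square$$

Many disjoint kits need not exist. For example, if $f(X)$ indicates whether $X$ contains one fixed label, then every kit uses that label. The next lemma shows that a bounded set of labels is the only obstruction, and that a suitable neighbor in the label cover instance can cover this set.

**Lemma 7.** *For all positive integers $K,s,M$ there is $\varepsilon>0$ with the following property. Take an $\varepsilon$-smooth instance of value at most $\varepsilon$, and assign a vector in $\mathbf F^K$ to every message $(v,X)$, over any field $\mathbf F$. Then there are an edge $e=(u,w)$ and a family $\mathcal Z$ of pairwise disjoint nonempty subsets of $\Sigma_w$ such that:*

1. *$\mathcal Z$ is empty or is a circuit;*
2. *there are $M$ disjoint $s$-kits for $Y=\Sigma_u\setminus\pi_e^{-1}(\bigcup\mathcal Z)$.*

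*Proof.* We first prove a claim. For any vertex $v$ and integers $t,c\ge1$, there is $D\subseteq\Sigma_v$ with $|D|\le K(c+Kt)$ such that every set $E$ of at most $c$ labels is avoided by some $t$-kit for $\Sigma_v\setminus D$.

Let $V(D)$ be the span of the vectors of the $t$-small subsets of $\Sigma_v\setminus D$. Start from $D=\emptyset$. As long as adding at most $c+Kt$ labels to $D$ can shrink $V(D)$, add them. This happens at most $K$ times. Given $E$, now choose disjoint $t$-small sets outside $D\cup E$ with independent vectors, one at a time. The set $E$ and the chosen sets contain at most $c+Kt$ labels, so the $t$-small sets avoiding them and $D$ still span $V(D)$. We can therefore continue until the chosen vectors span $V(D)$. This proves the claim.

For $u\in U$, apply the claim with $t=s$ and $c=MKs$. It gives a set $D_u$ of size at most $s'=(M+1)K^2s$. Choose $M$ disjoint $s$-kits for $\Sigma_u\setminus D_u$ in succession, and let $A_u$ be the union of their members. Then $|A_u|\le s'$.

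For $w\in W$, apply the claim with $t=s'$ and $c=2s'$ to obtain $D_w$, and put $A_w=\emptyset$. All the sets $A_v\cup D_v$ have size at most $L=K(K+2)s'$. Take $\varepsilon<1/(2L^2)$. By Lemma 3, there is an edge $e=(u,w)$ for which $Z_0=\pi_e(D_u)$ avoids both $D_w$ and $\pi_e(A_u)$.

If $Z_0$ is empty, take $\mathcal Z=\emptyset$. Otherwise $Z_0$ is an $s'$-small subset of $\Sigma_w\setminus D_w$. Choose an $s'$-kit for $\Sigma_w\setminus D_w$ that avoids $\pi_e(A_u\cup D_u)$. Let $\mathcal Z$ be a circuit consisting of $Z_0$ and some members of this kit.

In either case, $\bigcup\mathcal Z$ contains $\pi_e(D_u)$ and avoids $\pi_e(A_u)$. Hence $A_u\subseteq Y\subseteq\Sigma_u\setminus D_u$, and the $M$ kits chosen at $u$ are kits for $Y$. $\square$

### C. Approximation ratio

**Theorem 1.** *Fix integers $K\ge1$ and*
$$r\ge K+\gamma(K)+4\lceil\sqrt K\rceil+2. \tag{5}$$
*For instances with request sets of size at most $r$, it is NP-hard to distinguish the following cases:*

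- *one binary transmission satisfies all clients;*
- *no linear code of length at most $K$, over any field, satisfies all clients.*

*Proof.* Take $s,M$ from Lemma 6 and then $\varepsilon$ from Lemma 7. These constants do not depend on the field. Apply the reduction of Section III-A to the instances of Lemma 2. Value 1 gives the first case.

Suppose that the value is at most $\varepsilon$, and consider any columns in $\mathbf F^K$. Lemma 7 supplies $e$, $\mathcal Z$ and $Y$. Let $k$ be the dimension of $\mathbf F^K$ modulo the span of $\mathcal Z$. Since $\mathcal Z$ is empty or a circuit, $|\mathcal Z|\le K-k+1$.

Lemma 6, applied in the quotient, gives a partition $\mathcal X$ of $Y$ that is cyclic modulo the span of $\mathcal Z$ and has at most $k+\gamma(K)+4\ell+1$ parts. By (5), $|\mathcal X|+|\mathcal Z|\le r$. So (2) is a request set, and its columns are cyclic. By Lemma 1, this client is not satisfied. $\square$

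For fixed $r$, let $\alpha(r)$ be the infimum of the approximation ratios, relative to $OPT$, of polynomial-time algorithms on instances with request sets of size at most $r$. An algorithm may output a linear code over any finite field.

**Theorem 2.** *We have $\alpha(r)\le r-1$ for all $r\ge2$. If $\mathrm P\ne\mathrm{NP}$, then $\alpha(r)\ge r-O(r^{0.525})$, and this lower bound holds already on instances with $OPT=1$.*

*Proof.* For all large $x$, the interval $[x-x^{0.525},x]$ contains a prime [21]. Hence $\gamma(K)=O(K^{0.525})$, and (5) holds for some $K=r-O(r^{0.525})$. An algorithm that outputs a code of length at most $K$ whenever $OPT=1$ would distinguish the cases of Theorem 1.

For the upper bound we use a rounding rule of Brakensiek and Guruswami [22]. Solve the equations $\sum_{j\in R_i}z_j=1$, $i\in[n]$, over the integers, which takes polynomial time [23]. If there is no solution, then $OPT\ge2$, and a Vandermonde matrix with $r$ rows gives ratio at most $r/2\le r-1$.

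Otherwise, $S=\{j:z_j>0\}$ meets every request set. It contains at most $r-1$ elements of each, because $r$ positive integers cannot sum to 1. Give the messages in $S$ distinct Vandermonde columns of length $r-1$, over a field of size at least $m$, and give the others zero columns. Every client is satisfied by Lemma 1. $\square$

## IV. DISCUSSION

A cyclic family has more members than its rank, and the proof keeps track of this excess. The circuit $\mathcal Z$ wastes one member. Long circuits waste few members for the dimensions they remove. Once no long circuit remains, the reserved kits absorb any remainder cheaply, and Lemma 5 covers the bulk of the labels with about one set per remaining dimension.

*Minrank:* The optimal linear length over a finite field equals the minimum rank of a family of mixed matrices [4, Theorem 3]. Theorem 1 therefore also shows that it is NP-hard to distinguish minrank 1 from minrank greater than $K$ over all finite fields at once.

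*Field size:* The upper bound in Theorem 2 uses a field that grows with $m$. Unless P = NP, no fixed field allows any constant guarantee.

**Theorem 3.** *Fix a prime power $q$ and an integer $K\ge1$. For request sets of size at most 9, it is NP-hard to distinguish instances with $OPT=1$ from instances with no linear code of length at most $K$ over $\mathbf F_q$.*

Appendix A proves this by treating columns as colors. The version with the promise of two transmissions already follows from [8].

*Nonlinear codes:* A *general code* has a finite message alphabet $\mathcal A$ with $|\mathcal A|\ge2$ and an arbitrary encoder $\mathcal A^m\to\mathcal B$. Its length is $\log|\mathcal B|/\log|\mathcal A|$. Each client must have a fixed index in her request set whose message she recovers without error. Vector linear codes are included.

**Theorem 4.** *Fix $r\ge8$. For request sets of size at most $r$, it is NP-hard to distinguish instances with $OPT=1$ from instances in which every general code has length at least $\lfloor r/4\rfloor$.*

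The proof, in Appendix B, uses the same reduction and replaces rank by the length of a decoding chain.

*Unbounded request sets:* Without a bound on $r$, the promise improves the $O(\log^2n)$ guarantee of [4] to $O(\log n)$.

**Theorem 5.** *Given an instance with $OPT=1$, a binary linear code of length at most $\log_{4/3}n+1$ can be found in deterministic polynomial time. Conversely, there is $c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log N)})$, no polynomial-time algorithm distinguishes, for large $n$, instances with $OPT=1$ from instances in which every general code has length at least $c\log n$.*

The proof is in Appendix C.

## V. CONCLUSION

Unless P = NP, the best approximation ratio for scalar linear pliable index coding with request sets of size at most $r$ is $(1-o(1))r$, when the field may be chosen freely. The hardest instances include those that one transmission solves. We do not know whether an efficient algorithm can save an unbounded number of transmissions over MDS coding on these instances, or whether the constant $1/4$ for general codes can be raised to 1.

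## APPENDIX A
## PROOF OF THE THEOREM ABOUT FIXED FIELDS

Use the reduction with $r=9$, and regard the $\kappa=q^K$ possible columns as colors. We show that, when the value is small, every coloring has a request set in which no color occurs exactly once. Such a request set is cyclic.

Represent the colors by the unit vectors of $\mathbb Q^\kappa$. Apply Lemma 7 to these vectors, with dimension $\kappa$, $s=\kappa+1$ and $M=\kappa^{2^\kappa}+1$. A circuit of unit vectors is a pair of equal vectors, so $\mathcal Z$ is empty or consists of two sets of the same color. It remains to partition $Y$ into at most seven parts with no unique color.

Let $\Gamma$ be the set of colors of the $s$-small subsets of $Y$. Every kit contains a set of each color in $\Gamma$. Keep one set $B_{t,i}$ of each color $i\in\Gamma$ in kit $t$, and put $B_{t,I}=\bigcup_{i\in I}B_{t,i}$. By the pigeonhole principle there are two kits, numbered 0 and 1, such that $B_{0,I}$ and $B_{1,I}$ have the same color for every nonempty $I\subseteq\Gamma$.

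Let $Y'=Y\setminus(B_{0,\Gamma}\cup B_{1,\Gamma})$. If $|Y'|\le s$, put $X_0=Y'$. Otherwise let $\theta=\lfloor(|Y'|-\kappa)/2\rfloor\ge1$. By Lovász's theorem [9], the disjointness graph on the $\theta$-subsets of $Y'$ has chromatic number $|Y'|-2\theta+2>\kappa$. So two disjoint $\theta$-subsets have the same color. Use them as parts, and let $X_0$ be the rest of $Y'$. Again $|X_0|\le s$.

If $X_0$ is empty, finish with the pair $B_{0,\Gamma},B_{1,\Gamma}$. Otherwise $X_0$ has a color $i\in\Gamma$, and we finish with the triple $X_0,B_{0,i},B_{1,i}$ and the pair $B_{0,\Gamma\setminus\{i\}},B_{1,\Gamma\setminus\{i\}}$. A pair of empty sets is omitted. Each group is monochromatic, and there are at most $2+3+2=7$ parts. $\square$

## APPENDIX B
## PROOF OF THE THEOREM ABOUT GENERAL CODES

Fix a general code of length less than $K+1$, where $K\ge1$ is an integer. A message $j\in C$ is *decodable in* a set $C$ if it is determined by the broadcast and the messages outside $C$. It is then decodable in every subset of $C$ that contains it. Call $C$ *opaque* if none of its members is decodable in it. A union of opaque sets is opaque, and no request set is opaque.

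A *chain* is a sequence of distinct messages $j_1,\dots,j_h$ with each $j_t$ decodable in $\{j_t,\dots,j_h\}$. Once all other messages are fixed, the broadcast determines these $h$ messages in turn. So the code has length at least $h$, and hence $h\le K$. This is the usual acyclic-set, or decoding-chain, bound [2], [7], [24].

Call an opaque set $C$ *good* if it contains a chain of length at least $|C|/2$. The empty set is good, and a good set has at most $2K$ members.

**Lemma 8.** *Let $C$ be good. Let $B$ be a set of more than $K-|C|/2$ messages outside $C$ such that $C\cup\{j\}$ is not opaque for any $j\in B$. Then $C\cup B'$ is good for some nonempty $B'\subseteq B$.*

*Proof.* Suppose that $B_0\subseteq B$ has no nonempty subset $B'$ with $C\cup B'$ opaque. If $B_0\ne\emptyset$, some message is decodable in $C\cup B_0$, and it lies in $B_0$ because $C$ is opaque. List it, remove it from $B_0$, and repeat. Appending the chain in $C$ gives a chain of length at least $|B_0|+|C|/2$.

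This is impossible for $B_0=B$. So there is a minimal nonempty $B'\subseteq B$ with $C\cup B'$ opaque, and $|B'|\ge2$ by hypothesis. Apply the preceding paragraph to $B'$ with one member removed. It gives a chain in $C\cup B'$ of length at least $|B'|-1+|C|/2\ge|C\cup B'|/2$. $\square$

*Proof of Theorem 4.* Let $K=\lfloor r/4\rfloor-1$, and use the reduction of Section III-A with $\varepsilon<1/(18K^4)$. Suppose that the value is at most $\varepsilon$ and that a general code has length less than $K+1$. At a vertex $v$, identify a set $X$ with the message $(v,X)$.

Choose a maximal good family $\mathcal C_v$ of pairwise disjoint $K$-small sets, and let $A_v$ be its union. Next choose a maximal family of pairwise disjoint $K$-small sets $X\subseteq\Sigma_v\setminus A_v$ for which $\mathcal C_v\cup\{X\}$ is not opaque. Let $D_v$ be its union. By Lemma 8, this second family has at most $K$ members, so $|A_v\cup D_v|\le3K^2$.

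We claim that every $Y$ with $A_v\subseteq Y\subseteq\Sigma_v\setminus D_v$ has an opaque partition into at most $2K+2$ parts. Extend $\mathcal C_v$ to a maximal good family $\mathcal C$ of pairwise disjoint nonempty subsets of $Y$, of any sizes. Add the remaining elements of $Y$ one at a time to a current block. As soon as $\mathcal C$ together with that block is not opaque, close the block and start a new one. By Lemma 8, at most $K-|\mathcal C|/2$ blocks are closed.

Remove the last element from every closed block, and collect these elements in a set $X_0$. Discard any empty sets. Each shortened block, and the final open block, forms an opaque family with $\mathcal C$. The set $X_0$, if present, is $K$-small and avoids $A_v\cup D_v$, so it forms an opaque family with $\mathcal C_v$. The union of these families is an opaque partition of $Y$, of size at most
$$|\mathcal C|+(K-|\mathcal C|/2)+2\le2K+2.$$

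Now take an edge satisfying (1), and let $Z=A_w\cup\pi_e(D_u)$. The claim applies both to $Z$ at $w$ and to $\Sigma_u\setminus\pi_e^{-1}(Z)$ at $u$. The two partitions give an opaque request set of size at most $4K+4\le r$, a contradiction. $\square$

## APPENDIX C
## PROOF OF THE THEOREM ABOUT UNBOUNDED REQUEST SETS

*Algorithm.* We iterate a linear programming rounding of the kind used by Guruswami and Trevisan [25]. Find $x\in[0,1]^m$ with $\sum_{j\in R_i}x_j=1$ for all $i$. Put each $j$ in $S$ independently with probability $x_j/2$, and let $T_i=|S\cap R_i|$. Then
$$\mathbf 1[T_i=1]\ge T_i-T_i(T_i-1),$$
and the right side has expectation at least $1/2-1/4=1/4$. Apply the method of conditional expectations to its sum over the unsatisfied clients. This gives one binary transmission that satisfies at least a quarter of them. After $\lfloor\log_{4/3}n\rfloor+1$ rounds, none remain.

*A smooth starting point.* Dinur and Steurer [26, Corollary 1.4] prove that it is NP-hard to distinguish value 1 from value at most $\varepsilon=(\log N)^{-5}$ for label cover instances of size $N$ with label sets of size at most $N$. We make these instances smooth by a standard use of low-degree extensions.

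Let $d=\lceil\log N\rceil$ and $F=\mathbf F_{2^d}$. Regard $U$ as a subset of $\{0,1\}^d$ and each $\Sigma_u$ as a subset of $F$. The new instance is as follows.

- Left vertices are pairs $(u,y)\in U\times F^d$. A label is a univariate polynomial $g$ over $F$ of degree at most $d$ with $g(0)\in\Sigma_u$.
- Right vertices are pairs $(w,z)\in W\times F^d$, with label set $\Sigma_w\times F$.
- A random edge is given by a random old edge $e=(u,w)$, a uniform $y\in F^d$ and a uniform $\tau\in F\setminus\{0\}$. It joins $(u,y)$ to $(w,u+\tau y)$ and maps $g$ to $(\pi_e(g(0)),g(\tau))$.

If $\sigma$ satisfies the old instance, take a multilinear polynomial $G$ that agrees with $\sigma$ on $U$. The labels $\tau\mapsto G(u+\tau y)$ and $(\sigma(w),G(z))$ satisfy the new instance.

Conversely, the pair $(z,\tau)$, where $z=u+\tau y$, is independent of $e$. Once it is fixed, $y$ is a function of $u$, so a new labeling induces an old one. Hence the value does not increase.

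Two distinct left labels agree at $\tau$ with probability at most $d/(|F|-1)$. For large $N$, the new instance is therefore $\varepsilon$-smooth. Its size, including the label sets, is $2^{O(\log^2N)}$. From now on, $u$, $w$ and $e$ refer to this instance.

*The reduction.* Let $K=\lceil\log^2N\rceil$. For each right vertex $w$, take a family $\mathcal U_w$ of subsets of $\Sigma_w$ with the following property: for all disjoint $P,P'\subseteq\Sigma_w$ of total size at most $6K$, some member contains $P$ and avoids $P'$. Such a family of size $2^{O(K)}\log|\Sigma_w|$ can be constructed in time $2^{O(K)}|\Sigma_w|^{O(1)}$ [27].

Create a message $(v,a)$ for every vertex $v$ and label $a\in\Sigma_v$. For every edge $e=(u,w)$ and every $Z\in\mathcal U_w$, create the request set
$$\{(u,a):\pi_e(a)\notin Z\}\cup\{(w,a):a\in Z\}. \tag{6}$$
The running time is $2^{O(K)}$, and $n=2^{\Theta(K)}$. A labeling of value 1 selects exactly one message from each request set, so it gives $OPT=1$.

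Suppose that the value is at most $\varepsilon$ and that a general code has length less than $K+1$. Identify the labels at $v$ with their messages. Let $A_v$ be a maximal good subset of $\Sigma_v$, and let $D_v$ consist of the labels $a$ for which $A_v\cup\{a\}$ is not opaque. Then $|A_v|\le2K$, and $|D_v|\le K$ by Lemma 8. Every subset of $\Sigma_v$ that contains $A_v$ and avoids $D_v$ is a union of opaque sets, and hence opaque.

For large $N$ we have $18K^2\varepsilon<1$, so Lemma 3 gives an edge satisfying (1). Choose $Z\in\mathcal U_w$ that contains $A_w\cup\pi_e(D_u)$ and avoids $D_w\cup\pi_e(A_u)$. Both parts of (6) are then opaque, and so is their union, a contradiction. Every general code therefore has length at least $K+1=\Omega(\log n)$. $\square$
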